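# SUM-FEDGNN: SUMS WITH FEEDBACK ARE COMPLETE FOR COMMUNICATION-EFFICIENT NEIGHBOR AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated graph learning (FGL) methods such as Swift-FedGNN keep per-node traffic independent of the fan-out by aggregating neighbors at the remote clients and again at the server. That design is limited to element-wise aggregators, and its authors leave the other aggregators as an open problem. We prove that no other mechanism is needed once the server may broadcast intermediate totals. Let $G$ be any real-analytic permutation-invariant aggregator. Suppose two clients, each holding more than $16c^3$ neighbors, can evaluate $G$ by exchanging $c$ real numbers in an arbitrary smooth interactive protocol. Then, near generic inputs, $G$ is computed by at most $2c$ rounds of at most $c$ sums each, and hence efficiently by any number of clients. We also classify randomized approximate protocols. If $cb$ bits suffice for $b$ bits of accuracy, then $G$ is locally a sum evaluated at the solution of at most $c$ sum equations. Both classifications have converses, and the second class is strictly larger. Graph attention lies in the first class, a smooth median lies only in the second, and an exponential pairwise kernel lies in neither.

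## 1 INTRODUCTION

**1) Background and Motivation:** In FGL, the neighbors of a node are spread over several clients, and shipping their embeddings one by one is expensive. Swift-FedGNN [1] uses an *aggregate-then-transfer* rule instead. Each remote client combines its own neighbors, and the server combines the results.

The rule supports element-wise operations such as sum, mean and max. Appendix E of [1] argues that other operations, with graph attention (GAT) as the main example, are inherently unsuited to communication-efficient FGL. It poses their efficient treatment as an open problem. Behind this lies a classification question: *which aggregators can be evaluated with communication independent of the number of neighbors, and can any protocol do substantially more than aggregate-then-transfer?*

**2) Technical Challenges:**

**No Addition Is Given.** An aggregator is only a symmetric function, and the messages of a protocol are arbitrary nonlinear functions of a client's data. The features to be summed must be extracted from the mere existence of a cheap protocol.

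**Interaction Breaks Symmetry.** One client may compress its data while the other solves an arbitrary equation. A protocol therefore exposes structure on only one side of the split at a time, whereas a sum must cover every neighbor.

**3) Our Contributions:**

- We prove that an exact two-client protocol with $c$ messages can be replaced by $2c$ rounds of $c$ sums (Theorem 5.6). This is our main result. Up to a quadratic loss, aggregate-then-transfer with broadcasts is as powerful as unrestricted interaction.
- We prove that the aggregators with a degree-independent cost per bit of accuracy are the *equilibrium* aggregators, even if randomization is allowed (Theorem 5.7). A version without symmetry or analyticity applies to the output of an entire GNN.
- We separate the two classes and locate standard aggregators in them (Section 6).

The normal forms hold near generic inputs. Section 5 explains what this restriction leaves out.

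## 2 RELATED WORK

**1) Federated Graph Learning:** FedGCN [2] exchanges aggregated features before training, and FedGAT [3] extends this to attention through polynomial approximation. SuperGCN [4] uses a minimum vertex cover to decide which sums to form before transmission. These works give protocols for fixed architectures. They do not determine which architectures admit cheap protocols.

**2) Set Functions and Separability:** Deep Sets [5] represents symmetric functions through one sum, but the width of that sum must in general grow with the set size [6]. Bartunov et al. [7] introduced equilibrium aggregation as an architecture.

Deriving additive forms from separability is classical in economics [8]. The closest result of this kind is by Fally and Ligon [9], who represent demand systems with low-rank cross-price effects through a few implicit aggregates. Our Lemma 5.3 is a counterpart for vector-valued neighbors, and we do not claim its underlying idea. Such representations do not yield finite protocols, as Section 6 shows.

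**3) Communication Complexity:** Abelson [10] introduced the smooth-message model and its mixed-Hessian lower bound. Algebraic versions appear in [11, 12]. Luo and Tsitsiklis [13] showed that this bound can be far from tight for root finding.

The closest analogue of our main theorem is due to Hatami, Hosseini and Lovett [14]. They convert deterministic protocols for $f(x\oplus y)$ into adaptive parity queries at polynomial cost. Li, Nguyen and Woodruff [15] convert turnstile streaming algorithms into linear sketches. In both results the addition is part of the problem statement, while here it has to be found.

## 3 FEDERATED GRAPH LEARNING: PRELIMINARIES

Fix a node whose $n$ neighbors have embeddings $x_1,\dots,x_n$ in a connected open set $\Omega\subseteq\mathbb R^d$. An *aggregator* is a map $G:\Omega^n\to\mathbb R^q$. The model weights and the node's own embedding are fixed and public. Broadcasting the latter costs at most $d$ numbers per client.

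A *split* is a partition $(A,B)$ of $[n]$ between two clients. Throughout, $c\ge1$ is an integer, $U\subseteq\Omega^n$ is nonempty and open, and smooth means $C^\infty$. A property holds *generically on $U$* if it holds near each point of a dense open subset of $U$.

**Definition 3.1.** An *exact protocol of cost $c$* on $U$ consists of real messages $m_1,\dots,m_c$, each of the form
$$m_l=\mu_l(x_A,m_1,\dots,m_{l-1})\quad\text{or}\quad m_l=\mu_l(x_B,m_1,\dots,m_{l-1}),$$
with $\mu_l$ smooth, such that $G$ is a smooth function of $(m_1,\dots,m_c)$.

This counts transmitted numbers, as [1] does. Smoothness prevents packing several numbers into one. A protocol that branches is covered on every open set where its branch is constant.

**Definition 3.2.** $G$ has *bit rate at most $c$* on $U$ for a split if the following holds for arbitrarily large $b$. Some measurable public-coin protocol exchanges at most $cb$ bits, and on every $x\in U$ a designated client outputs $G(x)$ within distance $2^{-b}$ with probability at least $2/3$.

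For $\lambda\in\mathbb R^q$, write $f=\lambda\cdot G$ and $p_i=\nabla_{x_i}f$. For disjoint $A,B\subseteq[n]$, let $H_{AB}=\partial p_A/\partial x_B$. The *cut rank* $k(G)$ is the largest rank of $H_{AB}$ over all such sets, all $x$ and all $\lambda$.

## 4 THE Sum-FedGNN ALGORITHM

Sum-FedGNN adds a broadcast to the two-stage aggregation of [1]. It has a finite form and an implicit form.

**Algorithm 1:** Sum protocol with $R$ rounds of width $c$.

> **for** $r=1$ **to** $R$ **do**
> - **Each client:** add the features $\phi_{r,i}(x_i,s^{(1)},\dots,s^{(r-1)})\in\mathbb R^c$ over its own neighbors $i$, and send the result.
> - **Server:** add the received vectors and broadcast the total $s^{(r)}$.
>
> **Output:** $G=\rho(s^{(1)},\dots,s^{(R)})$.

All maps are smooth. The totals do not depend on the number of clients or on who holds which neighbor.

An *equilibrium form of size $k$* is a representation
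$$G(x)=\sum_i\phi_i(x_i,z),\qquad \sum_i\psi_i(x_i,z)=0,\qquad z=z(x)\in\mathbb R^k,\tag{1}$$
with smooth maps and with $\sum_i\partial_z\psi_i$ invertible. Let $z_0$ and $J_0$ be the values of $z$ and of this matrix at a public base point.

**Algorithm 2:** Evaluating an equilibrium form near its base point.

> **repeat** aggregate $\sum_i\psi_i(x_i,z_j)$ and broadcast $z_{j+1}=z_j-J_0^{-1}\sum_i\psi_i(x_i,z_j)$.
>
> **Output:** the aggregate $\sum_i\phi_i(x_i,z_j)$.

Near a point with distinct $x_i$, the neighbors range over disjoint balls. The features indexed by $i$ are then restrictions of one feature map.

## 5 THEORETICAL PERFORMANCE ANALYSIS

**Assumption 5.1.** $G$ is real analytic on $\Omega^n$ and invariant under permutations of the neighbors.

This allows any symmetric architecture built from linear maps, softmax, and activations such as tanh, softplus or GELU.

A nonzero minor of size $j$ involves at most $j$ neighbors on each side. Permuting these neighbors and using analyticity gives, under Assumption 5.1,
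$$\operatorname{rank}H_{AB}\ge\min\{k(G),|A|,|B|\}\quad\text{for almost every }(x,\lambda).\tag{2}$$

The first lemma is Abelson's bound, together with a version for bits.

**Lemma 5.2.** *Let $G$ be smooth. If a split $(A,B)$ has an exact protocol of cost $c$, or bit rate at most $c$, on $U$, then $\operatorname{rank}H_{AB}\le c$ on $U\times\mathbb R^q$.*

The second lemma produces an addition from low rank.

**Lemma 5.3.** *Let $f(x,\eta)$ be smooth, with parameter $\eta$, and let $k\ge1$. Suppose that near some point all blocks $H_{AB}$ have rank at most $k$. Suppose also that four disjoint groups $C_1,\dots,C_4\subseteq[n]$ have pairwise blocks of rank $k$ at that point. Then nearby there are smooth $z(x,\eta)\in\mathbb R^k$ and $F_i$ such that*
$$f=\sum_iF_i(x_i,z,\eta),\qquad \sum_i\nabla_zF_i=0,\qquad Q:=\sum_i\nabla_z^2F_i\ \text{ is invertible}.\tag{3}$$
*These maps are analytic if $f$ is.*

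Take $\eta=\lambda$ and differentiate (3) in $\lambda$. This gives $G=\sum_i\nabla_\lambda F_i$, so fixing $\lambda=\lambda^0$ yields an equilibrium form. Equivalently, $\zeta(x)=(z,G(x))\in\mathbb R^K$, with $K=k+q$, solves
$$\sum_i\Psi_i(x_i,\zeta)=0,\qquad \Psi_i\big(x_i,(z,y)\big)=\big(\nabla_zF_i,\ \nabla_\lambda F_i-y/n\big).\tag{4}$$

In general, a *defining system of size $K$* consists of analytic maps $\Psi_i:\Omega_i\times Z\to\mathbb R^K$, with balls $\Omega_i$ and open $Z\subseteq\mathbb R^K$, and a smooth solution $\zeta:U\to Z$ of $\sum_i\Psi_i(x_i,\zeta)=0$. We require that $\sum_i\partial_\zeta\Psi_i$ be invertible along the solution and that the components of $G$ be among those of $\zeta$.

For $w\in\mathbb R^K$ and $\zeta'\in Z$, define the *probe*
$$e(w,\zeta')=\Big(\nabla_x\big[w\cdot\Psi_i(\,\cdot\,,\zeta')\big]\Big)_{i\in[n]}.$$
This is an $n$-tuple of *functions*. For any such tuple $e$, write $\mathrm{ev}_A\,e=(e_i(x_i))_{i\in A}$ and $\mathrm{ev}=\mathrm{ev}_{[n]}$.

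Call $x$ *good* if $\mathrm{ev}_A$ and $\mathrm{ev}_B$ are injective on the span of every $N$ probes. The system is *$N$-rigid* if almost every $x\in U$ is good. Rigidity lets us pass from one client's actual data to all neighbors and all nearby data.

**Lemma 5.4.** *Under Assumption 5.1, let $k=k(G)\ge1$ and $K=k+q$. If $n\ge2k^2+10k+4$ and $|A|,|B|>2NK$, then near almost every point $G$ has an $N$-rigid defining system of size $K$.*

**Lemma 5.5.** *Suppose $G$ has, on $U$, an exact protocol of cost $c$ and a $(c+1)K$-rigid defining system of size $K$. Then, on some nonempty open subset, $G$ has a sum protocol with at most $K$ rounds of width $c$. Each sum has the form $\sum_iw\cdot\Psi_i(x_i,\zeta')$, with $(w,\zeta')$ determined by earlier rounds.*

These lemmas give our main result.

**Theorem 5.6.** *Under Assumption 5.1, suppose one split with $|A|,|B|>16c^3$ has an exact protocol of cost $c$ on $U$. Then, generically on $U$, $G$ is computed exactly by Algorithm 1 with at most $2c$ rounds of width $c$.*

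*Conversely, a sum protocol with $R$ rounds of width $c$ gives an exact protocol of cost $2Rc$ for every split.*

**Theorem 5.7.**

1. *Under Assumption 5.1, suppose one split with $|A|,|B|\ge2c$ has bit rate at most $c$ on some open set. Then near almost every point of $\Omega^n$, $G$ has an equilibrium form of size at most $c$.*
2. *Let $G$ be smooth on $U$, with no symmetry assumed, and with bit rate at most $c$ for every split. Then generically on $U$ it has an equilibrium form of size at most $c$, whose features may also depend on at most $c(c+1)$ designated neighbors.*
3. *Conversely, an equilibrium form of size $k$ can be evaluated to accuracy $2^{-b}$ near its base point, deterministically and under any partition, with $(3k+q+1)b+O(1)$ bits per client.*

All proofs are in the appendices. We add three remarks on their scope.

(1) The normal forms are local. A compact subset of the generic set is covered by finitely many neighborhoods. Selecting one takes a number of bits independent of the accuracy, but we do not bound that number in terms of $c$. The $O(1)$ term may also depend on $G$ and $n$.

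(2) Part 2 applies to the loss of a multi-layer GNN, and to each smooth piece of a model with ReLU or max. A model that is cheap under *every* partition of its nodes is thus locally an edge-free model with one implicit virtual node, apart from a few designated nodes.

(3) The theorems assert that the features exist. They do not bound the cost of computing them, and they give no privacy guarantee.

**Communication Complexity:** Under Theorem 5.6, each client sends and receives at most $4c^2$ numbers, whatever the number of clients. If the balanced split misses the degree threshold, then $n\le32c^3+1$, and sending all embeddings costs only $O(c^3d)$ numbers.

## 6 ANALYTICAL EXAMPLES

**1) Graph Attention:** For any score function $a$, softmax attention is a quotient of two sums:
$$G=\frac{\sum_ie^{a(h_v,x_i)}Wx_i}{\sum_ie^{a(h_v,x_i)}}.$$
Once $h_v$ is broadcast, one round of width $q+1$ suffices. For GAT, one scalar per head can be broadcast in place of $h_v$. This decomposition is well known from memory-efficient attention [16]. It shows that the obstruction described in [1, Appendix E] disappears when feedback is allowed.

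**2) Smooth Median:** Let $\Omega=\mathbb R$, and define $G$ by $\sum_i\tanh(x_i-G)=0$. This is an equilibrium form of size one. Nevertheless, *every exact protocol for the balanced split has cost at least $n/4-2$.*

To prove this, suppose $\lfloor n/2\rfloor>2(c+1)$. All $\Psi_i=\tanh(x-\zeta)$ are the same analytic function, so Appendix C.3 shows that the system is $(c+1)$-rigid. By Lemma 5.5, $c$ fixed sums $\sum_i\tanh(x_i-\zeta_l)$ determine $G$ on an open set.

Differentiating and using rigidity puts $\operatorname{sech}^2(\cdot-G(x))$ in a fixed $c$-dimensional space for almost all $x$ in that set. But $dG\ne0$, and distinct translates of $\operatorname{sech}^2$ are linearly independent, as their Fourier transforms show. This is a contradiction. The example is a symmetric analogue of the gap in [13].

**3) Pairwise Interactions:** Let $\Omega=\mathbb R$ and $G=\sum_{i,j}e^{x_ix_j}$. The off-diagonal Hessian entries are
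$$2\sum_{m\ge0}\frac{m+1}{m!}(x_ix_j)^m.$$
If $x_A=x_B$ has distinct entries, the block $H_{AB}$ is positive definite. Hence $k(G)\ge\lfloor n/2\rfloor$. By (2) and Lemma 5.2, both the exact cost and the bit rate of the balanced split grow linearly with $n$.

## 7 CONCLUSION

For analytic aggregators near generic inputs, degree-independent communication forces a representation by sums. Exact protocols correspond to finitely many rounds of sums, and bit-efficient protocols correspond to equilibria of sums. It remains open whether the quadratic loss is necessary, whether Theorem 5.6 extends beyond symmetric analytic maps, and what it costs to select the local form.

## REFERENCES

[1] *Swift-FedGNN: Federated graph learning with low communication and sample complexities.* ICLR submission.

[2] Y. Yao, W. Jin, S. Ravi, C. Joe-Wong. FedGCN. NeurIPS, 2023.

[3] S. Ambekar, Y. Yao, R. Li, C. Joe-Wong. FedGAT. arXiv:2412.16144.

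[4] C. Zhuang et al. Scaling large-scale GNN training to thousands of processors on CPU-based supercomputers. ICS, 2025.

[5] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[6] E. Wagstaff et al. On the limitations of representing functions on sets. ICML, 2019.

[7] S. Bartunov, F. Fuchs, T. Lillicrap. Equilibrium aggregation: Encoding sets via optimization. arXiv:2202.12795.

[8] W. M. Gorman. The structure of utility functions. Rev. Econ. Stud., 1968.

[9] T. Fally, E. Ligon. Consumer demand with price aggregators and low-rank cross-price effects. Working paper.

[10] H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM, 1980.

[11] D. Grigoriev. Probabilistic communication complexity over the reals. arXiv:0710.2732.

[12] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082.

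[13] Z.-Q. Luo, J. Tsitsiklis. On the communication complexity of solving a polynomial equation. SIAM J. Comput., 1991.

[14] H. Hatami, K. Hosseini, S. Lovett. Structure of protocols for XOR functions. SIAM J. Comput., 2018.

[15] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[16] M. Rabe, C. Staats. Self-attention does not need $O(n^2)$ memory. 2021.

[17] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. Ark. Mat., 1973.

[18] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci., 2002.

[19] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

## A PROOF OF LEMMA 5.2

**Exact protocols.** Let $T_A^j$ be the span of the partial gradients $\nabla_{x_A}\mu_l$ over the messages $l\le j$ sent by $A$. Define $T_B^j$ likewise. By the chain rule and induction,
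$$\operatorname{span}(dm_1,\dots,dm_j)=T_A^j\oplus T_B^j.\tag{5}$$

On a dense open set, the transcript map has locally constant rank. Its fibers there have tangent space $(T_A^c)^\perp\times(T_B^c)^\perp$. They are also locally product sets.

Take curves in a fiber with tangents $(u,0)$ and $(0,v)$, and combine the $A$-part of the first with the $B$-part of the second. The function $f$ is constant on the resulting two-parameter family, so $u^\top H_{AB}v=0$. Thus $\operatorname{rank}H_{AB}\le\dim T_A^c+\dim T_B^c\le c$. The bound extends to all of $U$ by continuity.

**Bit protocols.** We use the discrepancy method with Hörmander's theorem [17]. It states that if $a\in C_c^\infty(\mathbb R^k\times\mathbb R^k)$ and $f$ is real and smooth with $\det f_{uv}\ne0$ on $\operatorname{supp}a$, then the operator with kernel $a\,e^{i\tau f}$ has $L^2$ norm $O(\tau^{-k/2})$.

Suppose $H_{AB}$ has a nonzero minor of size $k$ at some point, with $|\lambda|=1$. Freeze all coordinates outside this minor. Draw the other coordinates from a smooth product density $a$ supported near the point. Fix the coins of a $cb$-bit protocol so that its success probability remains at least $2/3$. For its output $o$ and $\tau=2^b/4$,
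$$\operatorname{Re}\,\mathbb E\,e^{i\tau(f-\lambda\cdot o)}\ge\tfrac23\cos\tfrac14-\tfrac13>0.3.$$

The protocol partitions a bounded box into at most $2^{cb}$ rectangles. On each rectangle, $o$ depends on only one side. A rectangle of volume $V$ therefore contributes $O(\tau^{-k/2}\sqrt V)$. By Cauchy–Schwarz, the total is $O(2^{(c-k)b/2})$. Letting $b\to\infty$ gives $k\le c$. $\square$

## B PROOF OF LEMMA 5.3

All differentials are taken in $x$. Each construction below is smooth in $\eta$, and analytic when $f$ is.

**Step 1: A common space of covectors.** For $J\subseteq[n]$, put $E_J=\operatorname{span}(dx_J,dp_J)$. Call $J$ *admissible* if it contains one of the four groups and is disjoint from another. For such $J$,
$$\dim E_J=|J|d+\operatorname{rank}H_{J,J^c}=|J|d+k.$$
Since $E_J+E_{J'}=E_{J\cup J'}$, both $E_{C_1}\cap E_{C_2}$ and $E_{C_1}\cap E_{C_2\cup C_3}$ have dimension $k$, so they coincide. The same holds under any relabeling of the groups. All pairwise intersections $E_C\cap E_{C'}$ therefore equal one bundle $E$ of rank $k$.

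No nonzero $\theta\in E$ vanishes on all coordinates of a group $C$. To see this, take another group $C'$ and write $\theta=\alpha\cdot dx_{C'}+\gamma\cdot dp_{C'}$. Vanishing on $C$ means $\gamma^\top H_{C'C}=0$. The block $H_{C',(C')^c}$ has the same rank and hence the same left kernel, so $\theta$ is supported on $C'$. Two choices of $C'$ force $\theta=0$.

Counting dimensions now gives
$$E_J=\operatorname{span}(dx_J)\oplus E\quad\text{for admissible }J.\tag{6}$$
It also follows that any tangent vector can be moved into $\mathcal K=E^\perp$ by changing it on one chosen group.

**Step 2: Integrability.** Let $\theta$ be a section of $E$. For each group $C$, the bundle $E_C$ has a local basis of exact forms. Hence $d\theta(u,v)=0$ whenever $u,v\in E_C^\perp$, that is, whenever $u,v\in\mathcal K$ both vanish on $C$.

The space $\mathcal K$ is spanned by vectors supported on sets $C_1\cup\{i\}$. Two such vectors meet at most three groups, so both vanish on a fourth. Thus $d\theta$ vanishes on $\mathcal K$. By the Frobenius theorem, $E=\operatorname{span}(dz_1,\dots,dz_k)$ locally.

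**Step 3: The features.** Given $i$, take three groups $C,C',C''$ that do not contain it. By (6) and Step 1 applied to $C''$, the components of $dp_i$ lie in
$$E_{C\cup\{i\}}\cap E_{C'\cup\{i\}}=\operatorname{span}(dx_i)\oplus E.$$
Therefore $p_i=P_i(x_i,z,\eta)$ for some map $P_i$.

For $u,v\in\mathcal K$ we have $u^\top\nabla^2f\,v=\sum_ju_j^\top(\partial_xP_j)v_j$. Choose $u$ and $v$ with arbitrary $i$-th components, supported on $C\cup\{i\}$ and $C'\cup\{i\}$ respectively. Only the term $j=i$ survives, so $\partial_xP_i$ is symmetric. The Poincaré lemma gives $P_i=\nabla_xF_i$.

Now $d(f-\sum_iF_i)=-\sum_i\nabla_zF_i\cdot dz$, so $f-\sum_iF_i$ is a function of $(z,\eta)$. Absorbing it into $F_1$ gives the first two identities of (3).

**Step 4: Nondegeneracy.** Differentiating the second identity gives $(\partial_zP_j)^\top+Q\,\partial z/\partial x_j=0$. The block $H_{C_1C_2}=\partial_zP_{C_1}\,\partial z/\partial x_{C_2}$ has rank $k$. Hence $\partial_zP_{C_1}$ has rank $k$, and $Q$ is invertible. We also obtain
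$$H_{ij}=-\partial_zP_i\,Q^{-1}(\partial_zP_j)^\top\qquad(i\ne j).\tag{7}$$
$\square$

## C PROOF OF LEMMA 5.4

The maps $P_i$ are defined near different points of $\Omega$. We compare them by moving two neighbors together, where symmetry identifies them.

### C.1 TWO NEIGHBORS CAN COLLIDE

Fix $i\ne j$ and four disjoint groups of size $k$ that avoid both. Call their union the *core*. By (2), each pair of groups has a $k\times k$ minor that is not identically zero. Let $\Delta(x,\lambda)$ be the product of these six minors. Lemma 5.3 applies wherever $\Delta\ne0$.

**Claim.** $\Delta$ does not vanish identically on $\{x_i=x_j\}$.

We first bound the mixed Hessian rank of $\Delta$. Work near a point where $\Delta\neq0$, and freeze $\lambda$ and the core. By (7), $\Delta$ is a function of $\xi=(z,Q)$, which has $k+k(k+1)/2$ coordinates. By (3), $\xi$ solves a system $\sum_l\chi_l(x_l,\xi)=0$ with invertible Jacobian in $\xi$.

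Implicit differentiation gives $\nabla_{x_l}\Delta=\partial_x\chi_l(x_l,\xi)^\top\omega$ for every $l$ outside the core, with one common vector $\omega$. This gradient depends on the other neighbors only through $(\xi,\omega)$. Every mixed Hessian block of $\Delta$ between disjoint sets outside the core therefore has rank at most $k^2+3k$. By analyticity, this bound holds everywhere.

Suppose the claim fails. Since $\Delta$ is symmetric outside the core, it vanishes whenever any two non-core neighbors coincide. Choose $m=k^2+3k+2$ disjoint non-core pairs, which the bound on $n$ permits. Let $v_\nu\in\mathbb R^d$ be the difference within pair $\nu$.

Expand $\Delta=\sum_\gamma\Delta_\gamma$, where $\Delta_\gamma$ is homogeneous of degree $\gamma_\nu$ in each $v_\nu$, with coefficients analytic in the remaining variables. Every nonzero term has all $\gamma_\nu\ge1$. Take positive, rationally independent weights $\beta_\nu$. Let $\gamma$ minimize $\beta\cdot\gamma$ among the nonzero terms, and fix the remaining variables at a point where $\Delta_\gamma\not\equiv0$.

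Place the members of pair $\nu$ at $a_\nu+\tau^{\beta_\nu}u_\nu$ and $a_\nu+\tau^{\beta_\nu}u'_\nu$, where $a_\nu$ is their common base position. As $\tau\downarrow0$,
$$\tau^{-\beta\cdot\gamma}\Delta\longrightarrow\Delta_\gamma(u'-u),$$
locally uniformly with all derivatives. The limit inherits the rank bound $k^2+3k$ between $u$ and $u'$.

Restricting each pair to a suitable line turns $\Delta_\gamma$ into a nonzero multiple of $\prod_\nu t_\nu^{\gamma_\nu}$. The Hessian of this monomial at $(1,\dots,1)$ is $\gamma\gamma^\top-\operatorname{diag}\gamma$. Its rank is at least $m-1>k^2+3k$, a contradiction. This proves the claim.

### C.2 ALL NEIGHBORS SATISFY THE SAME RELATIONS

Let $I$ and $J$ be the scalar coordinates in $C_1$ and $C_2$ that index the chosen minor for that pair. Wherever $\Delta\ne0$, we may use $p_J$ in place of $x_I$ as local coordinates. Also $\partial_zP_J$ is invertible. So in any chart from Lemma 5.3, $p_J$ reparametrizes $z$, and
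$$p_i=\widetilde P_i(x_i,p_J,\lambda,x_{C_2}).$$

Fix an order $\ell$. Let $M_i$ be the matrix of the derivatives $\partial_{x_i}^\alpha\partial_{(p_J,\lambda)}^\beta\widetilde P_i$. Its rows are indexed by $\alpha$ and a component of $p_i$, and its columns by $|\beta|\le\ell$. By Cramer's rule, each entry is an analytic function on $\Omega^n\times\mathbb R^q$ divided by a power of $\Delta$.

By C.1, some point has $x_i=x_j$ and $\Delta\neq0$. Swapping $i$ and $j$ fixes this point and the function $p_J$, and it exchanges $p_i$ with $p_j$. Hence $\widetilde P_i=\widetilde P_j$ near the point.

By analyticity, the row space of $M_i$ is the span of the $\ell$-jets of the components of $\widetilde P_i(x,\cdot)$ as $x$ ranges over a ball. So $M_i$ and $M_j$ have the same row space on an open set. The ranks of $M_i$, $M_j$ and their vertical concatenation each attain their maximum outside a null set. The two row spaces therefore agree almost everywhere.

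Choose $(x^0,\lambda^0)$ outside these null sets for all $i,j,\ell$. By Fubini's theorem, almost every $x^0$ occurs. Take the system (4) at this point. Let $L_i$ be the span of the components of all germs $\partial_x^\alpha P_i(x_i^0,\cdot)$, in the variables $(z,\lambda)$. We have shown:
$$\text{for every }\ell,\text{ each element of }L_j\text{ has the same }\ell\text{-jet as some element of }L_i.\tag{8}$$

For $\pi=(w_l,\zeta_l)_{l\le N}$, put $e^\pi=\sum_le(w_l,\zeta_l)$. Writing $z_l$ for the $z$-part of $\zeta_l$, we have
$$e_i^\pi(x)=\sum_l\big(w_l\cdot\partial_{(z,\lambda)}\big)P_i(x,z_l,\lambda^0).$$

Let $\mathcal O$ be the ring of analytic germs in $(x,\pi)$ at $x=x_j^0$, $w_l=0$, $\zeta_l=\zeta(x^0)$. It is Noetherian and local, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the Taylor coefficients of $e_i^\pi$ at $x_i^0$, viewed as functions of $\pi$.

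By (8), each component of $e_j^\pi(x)$ lies in $\mathfrak a+\mathfrak m^\ell$ for every $\ell$. Krull's intersection theorem gives $\bigcap_\ell(\mathfrak a+\mathfrak m^\ell)=\mathfrak a$. So on a fixed neighborhood, $e_j^\pi(x)$ is a finite analytic combination of Taylor coefficients of $e_i^\pi$.

Shrink $Z$ accordingly for all pairs $i,j$, and then shrink $U$ so that $\zeta(U)\subseteq Z$. Using homogeneity in the $w_l$ and analyticity in $x$, we obtain for every $\pi\in(\mathbb R^K\times Z)^N$:
$$e_i^\pi\equiv0\text{ for one }i\quad\Longrightarrow\quad e_j^\pi\equiv0\text{ for all }j.\tag{9}$$

### C.3 GENERIC INPUTS DETECT ALL RELATIONS

This step is a dimension count in the style of [18]. It uses only analyticity and (9).

Suppose $e^\pi\ne0$ but $\mathrm{ev}_B\,e^\pi=0$ at $x$. By (9), each $e_i^\pi$ with $i\in B$ vanishes to finite order at $x_i$. So some derivative of one of its components vanishes at $x_i$ and has nonzero gradient there.

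There are countably many ways to choose one such derivative for each $i\in B$. Each choice defines a submanifold of codimension $|B|$ in the space of pairs $(\pi,x)$. Its dimension is $2NK+nd-|B|<nd$, so its projection to $x$ is a null set. The same argument applies to $A$. $\square$

## D PROOF OF THEOREM 5.6

### D.1 PROOF OF LEMMA 5.5

We build the sum protocol one round at a time, shrinking $U$ as needed. Suppose $r$ rounds have produced scalar sums $s=(s_1,\dots,s_t)$, where
$$s_l=\sum_iw_l\cdot\Psi_i(x_i,\zeta_l)$$
and $(w_l,\zeta_l)$ depends smoothly on the totals of earlier rounds. Define
$$S=\operatorname{span}_{l\le t}e(w_l,\zeta_l),\qquad \mathcal E=\{e(w,\zeta(x)):w\in\mathbb R^K\},\qquad \delta=\dim\big((S+\mathcal E)/S\big).$$
We maintain $\dim S=t\le rc$ and $\delta\le K-r$, which hold for $r=0$. The chain rule and implicit differentiation give
$$\operatorname{span}(ds)=\mathrm{ev}\,S,\qquad \operatorname{span}(d\zeta)=\mathrm{ev}\,\mathcal E.\tag{10}$$

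Shrink $U$ so that the evaluations of $S$ and $S+\mathcal E$ on $A$, $B$ and $[n]$ have constant dimension. Arrange the same for their sums with the spaces $T_A^j$ and $T_B^j$ from (5).

The space $S+\mathcal E$ is spanned by $t+K\le(c+1)K$ probes. So $\mathrm{ev}_A$ and $\mathrm{ev}_B$ are injective on it at good points. Good points are dense and $\dim(S+\mathcal E)$ is lower semicontinuous, so injectivity holds throughout $U$.

**Step 1: Find the first informative message.** Say that $A$ is *blocked at time $j$* if some $e\in\mathcal E\setminus S$ satisfies
$$\mathrm{ev}_A\,e\in\mathrm{ev}_AS+T_A^j.$$
Define this for $B$ in the same way. Being blocked is a condition on the dimensions just fixed, so it does not depend on $x\in U$. By injectivity, neither side is blocked at time $0$.

Suppose $A$ is not blocked at time $c$. By (10), each component of $dG$ equals $\mathrm{ev}\,e$ for some $e\in\mathcal E$. Since the transcript determines $G$, (5) gives $\mathrm{ev}_A\,e\in T_A^c$, and hence $e\in S$. Thus $dG\in\operatorname{span}(ds)$, so $G$ is locally a smooth function of $s$ and we are done.

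Otherwise $\delta\ge1$, so $r\le K-1$. Let $j$ be the first time at which some side is blocked. One message enlarges only one of $T_A$ and $T_B$. After renaming the sides, $B$ is blocked at time $j$ and $A$ is not.

**Step 2: Separate the coordinates.** Consider the constant-rank maps
$$\Xi=(s,x_B,m_1,\dots,m_j),\qquad \Phi=(s,\zeta).$$
For $e\in S+\mathcal E$, the covector $\mathrm{ev}\,e$ lies in $\operatorname{span}(d\Xi)$ exactly when $\mathrm{ev}_A\,e\in\mathrm{ev}_AS+T_A^j$. Since $A$ is not blocked, this means $e\in S$. Therefore
$$\operatorname{span}(d\Xi)\cap\operatorname{span}(d\Phi)=\operatorname{span}(ds).$$

Choose components $u$ of $\Xi$ that complete $ds$ to a basis of $\operatorname{span}(d\Xi)$. Choose components $v'$ of $\Phi$ in the same way. Then $(ds,du,dv')$ is independent, and we extend $v'$ to $v$ so that $(s,u,v)$ are coordinates on a smaller box $U$. On this box, $\Xi$ depends only on $(s,u)$, and $\zeta$ depends only on $(s,v)$.

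**Step 3: Extract a small space of probes.** The vectors $w$ satisfying $\mathrm{ev}_B\,e(w,\zeta(x))\in\mathrm{ev}_BS+T_B^j$ form a smooth bundle, because the ranks are constant. Since $B$ is blocked, we can shrink the box and choose a smooth section $w(x)$ such that
$$\hat e(s,u,v):=e\big(w(x),\zeta(x)\big)\notin S$$
everywhere. Put
$$S^+(s,u)=S+\operatorname{span}_v\hat e(s,u,v).$$

The map $\mathrm{ev}_B$ and the space $\mathrm{ev}_BS+T_B^j$ are determined by $\Xi$, so they do not depend on $v$. Thus $\mathrm{ev}_B$ sends $S^+(s,u)$ into a space of dimension at most $t+c$.

Suppose the slice with this $(s,u)$ contains a good point. Then $S^+(s,u)$ cannot contain $t+c+1$ independent probes, since $t+c+1\le(c+1)K$. Such slices are dense. By lower semicontinuity,
$$\dim S^+(s,u)\le t+c\quad\text{for all }(s,u).$$

**Step 4: Define the next round.** Choose $(s^0,u^0)$ maximizing $\dim S^+$. Choose $v_1,\dots,v_h$, with $h\le c$, such that the probes $\hat e(s^0,u^0,v_\nu)$ form a basis of $S^+/S$. For $s$ near $s^0$, the probes $\hat e(s,u^0,v_\nu)$ remain independent modulo $S$. By maximality, together with $S$ they span $S^+(s,u^0)$.

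Restrict $U$ to these values of $s$. In the next round, query the $h$ sums whose parameters are the values of $(w,\zeta)$ at the points $(s,u^0,v_\nu)$. These parameters depend only on $s$, so the round is valid. The new probe space is $S^+(s,u^0)$.

For an arbitrary input $x=(s,u,v)$, the point $(s,u^0,v)$ has the same value of $\zeta$. Hence $\hat e(s,u^0,v)$ belongs to the space $\mathcal E$ at $x$. It lies in the new probe space but not in $S$. So $\delta$ decreases at every input, and the invariants are preserved. The construction stops after at most $K$ rounds. $\square$

### D.2 MAIN PROOF

It suffices to find a sum protocol on an open subset of each nonempty open $U'\subseteq U$.

The transcript determines $G$, so $\operatorname{rank}dG\le c$. After shrinking $U'$, all components of $G$ are smooth functions of at most $c$ of them. Replace $G$ by those components. Assumption 5.1 and the protocol are preserved, and now $q\le c$.

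By Lemma 5.2 and (2), $k=k(G)\le c$. If $k=0$, then $G$ is locally a plain sum, and one round suffices.

Otherwise, put $K=k+q\le2c$ and $N=(c+1)K$. Then
$$2NK\le16c^3<\min\{|A|,|B|\},\qquad n>32c^3\ge2k^2+10k+4.$$
Lemma 5.4 gives an $N$-rigid defining system near some point of $U'$. Lemma 5.5 then gives the required protocol.

For the converse, both clients announce their partial sums in each round. $\square$

## E PROOF OF THEOREM 5.7

**Part 1.** Lemma 5.2 and (2) give $k=k(G)\le c$. If $k=0$, then $G$ is locally a plain sum. Otherwise $n\ge4k$, so we can choose four disjoint groups of size $k$. By (2), their pairwise blocks have rank $k$ almost everywhere. Apply Lemma 5.3 with $\eta=\lambda$, differentiate in $\lambda$, and fix $\lambda$.

**Part 2.** By Lemma 5.2, all blocks have rank at most $c$. Work in the dense open set of $(x,\lambda)$ where all these ranks are locally constant.

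Start with $\mathcal N=[n]$, and let $k$ be the largest rank of a block between disjoint subsets of $\mathcal N$. If $k=0$, stop. Otherwise choose $C_1,C_2\subseteq\mathcal N$, each of size at most $k$, that attain rank $k$.

If the remaining indices contain another such pair $C_3,C_4$, stop. If they do not, remove $C_1\cup C_2$ from $\mathcal N$ and repeat. Each removal lowers $k$, so at most $\sum_{j\le c}2j=c(c+1)$ neighbors are removed. These are the designated neighbors.

If the process stops with $k=0$, then $f$ is locally additive in the remaining neighbors. Otherwise, the block with rows $C_1\cup C_3$ and columns $C_2\cup C_4$ has rank $k$. Factor it as $XY$ with inner dimension $k$. Each of $X_{C_1},X_{C_3},Y_{C_2},Y_{C_4}$ has rank $k$, so $H_{C_1C_4}$ and $H_{C_3C_2}$ have rank $k$. Exchanging $C_3$ and $C_4$ handles the other two pairs.

Apply Lemma 5.3 to $\mathcal N$, with $\lambda$ and the designated neighbors as parameters. In either case, differentiating in $\lambda$ gives the stated form.

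**Part 3.** We run Algorithm 2 with differential quantization, as in [19]. Fix a large $\tau$ and put $\varepsilon=2^{1-\tau}$. Choose $r>0$ and a neighborhood of the base input such that $|z(x)-z_0|\le r$ and the update map is $2^{-\tau}$-Lipschitz on the ball of radius $2r$ about $z_0$.

In step $j$, round the partial sums and the new iterate to accuracy $\Theta(r\varepsilon^{j+1})$, so that the total perturbation is at most $r\varepsilon^{j+1}/2$. By induction, $|z_j-z(x)|\le r\varepsilon^j$.

A client's partial sum differs from its previous report by $O(r\varepsilon^{j-1})$. Sending the difference takes $2\tau+O(1)$ bits per coordinate. The broadcast $z_{j+1}-z_j$ has size $O(r\varepsilon^j)$ and takes $\tau+O(1)$ bits per coordinate. These constants do not depend on $\tau$, and the cost of the first step does not depend on $b$.

After $b/(\tau-1)+O(1)$ steps, each client sends its part of $\sum_i\phi_i$ using $qb+O(1)$ bits. The total per client is
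$$\Big(\frac{k(3\tau+O(1))}{\tau-1}+q\Big)b+O(1),$$
which is at most $(3k+q+1)b+O(1)$ when $\tau$ is large enough. $\square$
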